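\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Density of Proper Semigroups in Split Groups over Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a split, simply connected, almost simple group over a
non-Archimedean local field with residue field $\F$. When $G$ is not of type
$F_4$, we show that the supremum of the densities of its proper measurable
subsemigroups is $q^{-e}$ up to an absolute constant factor. The exponent $e$
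is the Coxeter number minus two for the classical types and $G_2$, and it is
$14$, $24$, $54$ for $E_6$, $E_7$, $E_8$. For $F_4$ we obtain bounds with
exponents $13$ and $12$. The lower bounds come from explicit open semigroups
that are not controllable on the flag manifold. For $SL_3$ the supremum is at
most $q/(q+\sqrt q+1)^2$, with equality exactly when $q$ is a power of $4$.
\end{abstract}

\tableofcontents

\section{Semigroups and Density}

This text asks how much of a simple group over a local field a proper
subsemigroup can occupy. We measure size in the Euclidean building and
estimate it on the flag manifolds.

Let $k$ be a non-Archimedean local field of any characteristic, with integers
$\mathcal O$, uniformizer $\pi$, residue field $\F$ and $|\pi|=1/q$. Let
$\mathbf G$ be a split, simply connected, almost simple group, and put
$G=\mathbf G(k)$. The subgroup $K=\mathbf G(\mathcal O)$ is the stabilizer of
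a vertex $o$ of the Euclidean building. Put
$G_R=\{g\in G:\operatorname{dist}(o,go)\le R\}$.

\begin{definition}
The \textbf{upper} and \textbf{lower density} of a Haar measurable set
$\cS\subset G$ are the upper and lower limits of
$\operatorname{vol}(\cS\cap G_R)/\operatorname{vol}(G_R)$ as $R\to\infty$. We
write $\delta(G)$ for the supremum of the upper densities of the measurable
subsemigroups $\cS\ne G$.
\end{definition}

A semigroup is \textbf{controllable} if all its orbits on the maximal flag
manifold $\mathbb B$ are dense, that is, if $\mathbb B$ itself is a control
set.

For a semigroup $\cS$ with non-empty interior in a real semisimple group, San
Martin and Tonelli \cite{ST} index the effective control sets in $\mathbb B$
by the cosets of a special subgroup $W(\cS)$ of the Weyl group. Firer and
Miranda \cite{FM} take up this theory over local fields. Their results are
qualitative, and give no condition of size under which $\mathbb B$ is the only
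control set. For subgroups a very weak condition is enough: an unbounded open
subgroup of $G$ is $G$, by a theorem of Tits \cite{Pr}. We determine how good
a criterion of this kind can be for semigroups. Define $e$ by the table
\[
\begin{array}{c|cccccccc}
\text{type}&A_n&B_n,\,C_n&D_n&G_2&F_4&E_6&E_7&E_8\\\hline
e&n-1&2n-2&2n-4&4&12&14&24&54
\end{array}
\]
where $n\ge2$ for $B_n$, $n\ge3$ for $C_n$ and $n\ge4$ for $D_n$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every split
group $G$ as above.
\begin{enumerate}
\item If $G$ is not of type $F_4$, it contains an open semigroup which is not
controllable and has lower density at least $C^{-1}q^{-e}$. In type $F_4$ this
holds with $C^{-1}q^{-13}$.
\item Every measurable semigroup of upper density greater than $Cq^{-e}$ is
equal to $G$. If $G$ is not of type $E_8$, then in fact
$\delta(G)\le(1+q^{e/2})^{-2}$.
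\end{enumerate}
\end{theorem}

In residue characteristic two we also find the constant for some groups.

\begin{theorem}\label{exact}
\begin{enumerate}
\item We have
\[
\delta(SL_3(k))\le\frac{q}{(q+\sqrt q+1)^2},
\]
with equality if and only if $q$ is a power of $4$. In that case the supremum
is attained by an open semigroup.
\item If $q$ is even and $G$ is $SL_n(k)$ with $n\ge3$, or $Sp_n(k)$ with
$n\ge4$ even, then $1-5q^{-1/2}\le q^{n-2}\delta(G)\le1$.
\end{enumerate}
\end{theorem}

We have not closed the gap of a factor $q$ in type $F_4$, and we do not treat
non-split groups.

The proofs reduce the problem to one about two subsets of opposite flag
manifolds, each point of the first being opposite to each point of the second.
The closest earlier results concern the finite projective case, namely sets of
points and hyperplanes with no incidences. There the eigenvalue bound is due
to Haemers \cite{Ha}, and its relation with maximal arcs is developed in
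\cite{DSV,Sti,SAM}. Two difficulties arise here. Opposite flags over $k$ need
not have opposite reductions, so bounds over $\F$ do not apply. And in types
$F_4$ and $E_n$ the exponent exceeds the Coxeter number minus two, which is
what the second eigenvalue suggests. We deal with both by applying the Schwarz
lemma to a matrix coefficient of an intertwining operator. We know of no
earlier estimate of $\delta(G)$. No result of \cite{FM} is used in the proofs.

Section \ref{s2} collects the background, with its sources. Section \ref{s3}
treats the extremal problem on flag manifolds, and Section \ref{s4} applies it
to semigroups.

\section{Split Groups over Local Fields}\label{s2}

General references for this section are \cite{Bo,Ste,Ma}.

Fix a split maximal torus $T$, with roots $\Phi$, root groups $U_\beta$ and
simple roots $\alpha_1,\alpha_2,\dots$ numbered as in Bourbaki. Let $N$ and
$N^-$ be generated by the positive and the negative root groups. The elements
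of the Weyl group $W$ are represented in $K$, and $w_0$ is the longest one.
Let $K_j\subset K$ be the kernel of reduction modulo $\pi^j$. A bar denotes
the corresponding object over $\F$.

\subsection{Opposite flag manifolds}

Let $\alpha$ be a simple root and $\omega$ its fundamental weight. Let $P=LU$
and $P^-=LU^-$ be the corresponding opposite maximal parabolic subgroups, and
put
\[
X=G/P,\qquad Y=G/P^-,\qquad d=\dim X .
\]
The base points are $x_0$ and $y_0$, and $\nu$ is the $K$-invariant
probability measure on either space. The fibres of $X\to\bar X$ and
$Y\to\bar Y$ are the $K_1$-orbits. For $\mu=w\omega$ we write $x_\mu=wx_0$ and
$y_\mu=wy_0$. The set $\Phi_U$ of roots of $U$ has sum $\iota\omega$ for an
integer $\iota\ge2$. Thus the half sums of positive roots of $G$ and $L$
satisfy $\rho=\rho_L+\iota\omega/2$.

Let $v_\omega$ be the highest weight vector of the Weyl module of highest
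weight $\omega$ over $\mathbb Z$, and let $\Delta(g)$ be the coefficient of
$v_\omega$ in $gv_\omega$. Then
$\Delta(p^-gp)=\omega(p^-)\Delta(g)\omega(p)$ for $p^-\in P^-$ and $p\in P$.
By the Bruhat decomposition, $\Delta(g)\neq0$ if and only if $g\in P^-P$. The
points $gx_0$ and $hy_0$ are \textbf{opposite} if $\Delta(h^{-1}g)\ne0$. The
points opposite to $y_0$ form the set $U^-x_0$, which has full measure. Put
\[
v(gx_0,hy_0)=\operatorname{val}\Delta(h^{-1}g)\in\{0,1,\dots,\infty\}
\qquad(g,h\in K).
\]
So $v(x,y)<\infty$ means that $x$ and $y$ are opposite, and $v(x,y)=0$ means
that their reductions are opposite.

\subsection{The building over the residue field}

On functions on the chambers $\bar{\mathbb B}$, let $T_w$ be the operator of
averaging over the chambers in relative position $w$. We have
$T_{ww'}=T_wT_{w'}$ when the lengths add. For a simple reflection $s$, the
operator $T_s$ is self-adjoint with eigenvalues $1$ and $-1/q$. The
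self-adjoint operator $T_{w_0}$ interchanges the subspaces $L^2(\bar X)$ and
$L^2(\bar Y)$. It induces the \textbf{opposition operator}
$O:L^2(\bar Y)\to L^2(\bar X)$, which averages over opposite points.

\begin{proposition}[Brouwer \cite{Br}]\label{brouwer}
The singular values of $O$ are the numbers $q^{-\theta/2}$, where $\theta$
runs over the eigenvalues of $\Lambda=\sum_{\beta>0}(1-s_\beta)$ on the
permutation module $\mathbb C[W\omega]$. The value $1$ occurs only on the
constants.
\end{proposition}

Indeed, $T_{w_0}^2$ acts on the component attached to an irreducible character
$\chi$ of $W$ by $q^{-\chi(\Lambda)/\chi(1)}$ \cite[Theorem 9.2.2]{GP}. This
component meets $L^2(\bar X)$ exactly when $\chi$ occurs in
$\mathbb C[W\omega]$. See \cite[Section 2.6]{DMM} for an exposition.

\subsection{Intertwining operators}

In the complex Lie algebra with the dual root system, let $\mathfrak l^\vee$
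be the Levi subalgebra dual to $L$. Let $\mathfrak u^\vee$ be the sum of the
root spaces for $\beta^\vee$, $\beta\in\Phi_U$, graded by
$\langle\omega,\beta^\vee\rangle$. The principal $\mathfrak{sl}_2$ of
$\mathfrak l^\vee$ has semisimple element $2\rho_L$ and preserves the grading.
Decompose $\mathfrak u^\vee$ into homogeneous irreducible
$\mathfrak{sl}_2$-modules, indexed by $i\in I$, of dimension $n_i+1$ and
degree $m_i\ge1$. Define
\[
e_\alpha=\sum_{i\in I}n_i=d-|I|
=\sum_{\beta\in\Phi_U}\min\{1,|\langle\rho_L,\beta^\vee\rangle|\}.
\]
A coroot of degree $m_i$ and weight $-n_i$ has
$\langle\rho,\beta^\vee\rangle=(m_i\iota-n_i)/2$. Hence $m_i\iota>n_i$.

For $|z|\le z_0:=q^{-\iota/2}$ and a locally constant function $f$ on $X$, put
\[
(J_zf)(y)=\int_X(z/z_0)^{v(x,y)}f(x)\,d\nu(x).
\]
This operator commutes with $K$. So on the $K_j$-invariant functions it is a
finite matrix, whose entries are power series in $z$ with real coefficients.
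The following is the form in which we use the standard theory.

\begin{proposition}\label{unitary}
For each $j$, this matrix is a rational function of $z$. Both $J_z$ and its
transpose multiply constants by
\begin{equation}\label{cf}
c(z)=\frac{q^d}{|\bar X|}\prod_{i\in I}
\frac{1-q^{-1-n_i/2}z^{m_i}}{1-q^{n_i/2}z^{m_i}},
\end{equation}
and $c(z_0)=1$. For all but finitely many $z$ with $|z|=1$, the operator
$J_z/c(z)$ preserves the $L^2$-norm of $K_j$-invariant functions.
\end{proposition}

\begin{proof}
Write $z=q^{-s}z_0$, and extend $f$ from $K$ to $G$ by the rule
$f(gp)=|\omega(p)|^{-s-\iota}f(g)$. The function
$h\mapsto|\Delta(g^{-1}h)|^sf(h)$ transforms under $P$ by $|\omega|^{-\iota}$,
so it is a density on $X$. Integrating it over the open cell $gU^-x_0$, with
$U^-\cap K$ of volume one, gives
\[
(J_zf)(gy_0)=\frac{q^d}{|\bar X|}\int_{U^-}f(gu)\,du\qquad(g\in K).
\]
So $J_z$ is a constant multiple of the standard intertwining operator from $P$
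to $P^-$. Its values transform under $P^-$ by $|\omega|^{-s}$. By the same
computation, with $s$ replaced by $-s-\iota$, the standard operator from $P^-$
back to $P$ is a constant multiple of the transpose $J_{1/z}^{\mathsf t}$.

We now use three published facts. The standard operators are rational in
$q^{-s}$ \cite[IV.1.1]{Wa}. Their composite is a scalar \cite[IV.3]{Wa}. And
for $f=1$ the integral over $U^-$ is given by the Gindikin--Karpelevich
formula \cite[Theorem 3.1]{Ca}:
\[
\prod_{\beta\in\Phi_U}
\frac{1-q^{-1-\langle\lambda,\beta^\vee\rangle}}
{1-q^{-\langle\lambda,\beta^\vee\rangle}},
\qquad \lambda=(s+\iota/2)\omega-\rho_L .
\]
Along the $i$-th module, $q^{-\langle\lambda,\beta^\vee\rangle}$ takes the
values $q^lz^{m_i}$ with $l=-n_i/2,\dots,n_i/2$. The product therefore
telescopes to (\ref{cf}). Since $c(z)=\iint(z/z_0)^v$, the transpose acts on
constants in the same way, and $c(z_0)=1$. Evaluating the composite on
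constants gives $J_{1/z}^{\mathsf t}J_z=c(1/z)c(z)$. For $|z|=1$ this reads
$J_z^*J_z=|c(z)|^2$.
\end{proof}

\begin{lemma}\label{values}
We have $e_\alpha\ge e$, except for $\alpha_1$ in $B_n$, for both simple roots
of $G_2$, and for $\alpha_8$ in $E_8$, where $e_\alpha=53$.
\end{lemma}

\begin{proof}
Let $[r]$ be the irreducible $\mathfrak{sl}_2$-module of dimension $r$. The
modules $[r]\otimes[j]$, $S^2[r]$ and $\wedge^2[r]$ have $\min(r,j)$,
$\lceil r/2\rceil$ and $\lfloor r/2\rfloor$ summands. Put
$\epsilon(r,j)=rj-\min(r,j)$. For $\alpha=\alpha_r$ and $m=n-r$ we get
\[
\begin{array}{l|l|l}
&\mathfrak u^\vee&e_\alpha\\\hline
A_n&[r]\otimes[m+1]&\epsilon(r,m+1)\\
B_n&[r]\otimes[2m]+S^2[r]&\epsilon(r,2m)+\lfloor r^2/2\rfloor\\
C_n&[r]\otimes[2m+1]+\wedge^2[r]&\epsilon(r,2m+1)+\lfloor(r-1)^2/2\rfloor\\
D_n,\ m\ge2&[r]\otimes[2m-1]+[r]+\wedge^2[r]
&\epsilon(r,2m-1)+r-1+\lfloor(r-1)^2/2\rfloor\\
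D_n,\ m\le1&\wedge^2[n]&\lfloor(n-1)^2/2\rfloor
\end{array}
\]
In type $A_n$ we may assume $r\le m+1$, and then $e_\alpha=r(n-r)\ge n-1$. For
$r=1$ in types $C_n$ and $D_n$ we have $e_\alpha=e$. For $r=2$ in type $C_n$
we have $e_\alpha=4n-8\ge e$. The other classical cases follow from
$\epsilon(r,j)\ge(r-1)j$ and $\lfloor j^2/2\rfloor\ge2j-2$.

A regular nilpotent element of $\mathfrak l^\vee$ has centralizer of dimension
$\operatorname{rank}G+2|I|$ in the dual Lie algebra. So $e_\alpha$ is half the
dimension of its orbit minus the number of positive roots of $L$. The tables
of \cite[Section 8.4]{CM} give these values, for $\alpha_1,\alpha_2,\dots$ in
order:
\[
\begin{array}{ll}
G_2:\ 3,2;&E_6:\ 14,17,20,20,20,14;\\
F_4:\ 12,13,14,12;\quad&E_7:\ 29,36,38,40,40,36,24;\\
&E_8:\ 71,81,84,84,84,84,74,53.
\end{array}
\]
This proves the lemma.
\end{proof}

\section{Opposite Pairs}\label{s3}

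\begin{definition}
An \textbf{opposite pair} consists of non-empty open sets $A\subset X$ and
$B\subset Y$ such that every $x\in A$ is opposite to every $y\in B$. We always
write $a=\nu(A)$ and $b=\nu(B)$. We denote by $\delta_\alpha$ the supremum of
$ab$ over all opposite pairs.
\end{definition}

An open set is an increasing union of compact open sets. So in this section we
take $A$ and $B$ compact, and then $0<a,b<1$. We have
$\sqrt{(1-a)(1-b)}\le1-\sqrt{ab}$, with equality only for $a=b$. Hence, for
$\sigma>0$,
\begin{equation}\label{elem}
ab\le\sigma^2(1-a)(1-b)\quad\Longrightarrow\quad ab\le(1+1/\sigma)^{-2}.
\end{equation}

\subsection{Construction of large pairs}

On a projective line, any set is opposite to its complement. We use this on
several commuting projective lines at once, and enlarge the result by a
unipotent group.

\begin{proposition}\label{construct}
Let $\Theta$ be a set of $\gamma$ pairwise orthogonal simple roots. Suppose
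that some $\mu\in W\omega$ is orthogonal to none of them. Then
$\delta_\alpha\ge4^{-\gamma}q^{d+\gamma}/|\bar X|^2$.
\end{proposition}

\begin{proof}
An opposite pair over $\F$ lifts to one over $k$ with the same measures. So we
work over $\F$ and omit bars. Applying reflections in roots of $\Theta$, we
may assume $\langle\mu,\beta^\vee\rangle>0$ for $\beta\in\Theta$. Write
$\mu=w\omega$. A root group $U_\beta$ fixes $x_\mu$ exactly when
$\langle\mu,\beta^\vee\rangle\ge0$, and fixes $y_\mu$ exactly when
$\langle\mu,\beta^\vee\rangle\le0$.

Let $Q=MV$ be the standard parabolic subgroup whose Levi factor $M$ has simple
roots $\Theta$. The stabilizers of $x_\mu$ and $y_\mu$ in $M$ are opposite
Borel subgroups. So both $Mx_\mu$ and $My_\mu$ are identified with
$\mathbb P^1(\F)^\gamma$. A pair of points which differ in every coordinate is
an $M$-translate of $(x_\mu,y_\mu)$. Split $\mathbb P^1(\F)$ into two sets
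$E,E'$ of size at least $q/2$, and put
\[
A=V\cdot E^\gamma\subset Qx_\mu,\qquad B=V\cdot(E')^\gamma\subset Qy_\mu .
\]
Since $M$ normalizes $V$, every pair in $A\times B$ is a $Q$-translate of
$(ux_\mu,y_\mu)$ for some $u\in V$. This pair is opposite: $\Delta(w^{-1}uw)$
is a diagonal entry of $u$ in a basis of weight vectors, so it equals $1$.

The stabilizer of $x_\mu$ in $Q$ is the product of its stabilizers in $M$ and
$V$, and the same is true of $y_\mu$. Let $d_\pm$ be the number of roots
$\beta$ of $V$ with $\pm\langle\mu,\beta^\vee\rangle>0$. Then
$|A|=q^{d_-}|E|^\gamma$ and $|B|=q^{d_+}|E'|^\gamma$. Exactly $d$ positive
roots are not orthogonal to $\mu$, so $d_++d_-=d-\gamma$. Hence
$|A||B|\ge4^{-\gamma}q^{d+\gamma}$.
\end{proof}

\begin{corollary}\label{lower}
For some $\alpha$ we have $\delta_\alpha\ge C^{-1}q^{-e}$, with $C$ an
absolute constant and with $e$ replaced by $13$ in type $F_4$.
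\end{corollary}

\begin{proof}
Use the following data, where the $\omega_i$ are the fundamental weights.
\[
\begin{array}{c|c|c|c|c|c}
\text{type}&\alpha&d&\Theta&\mu&d-\gamma\\\hline
A_n&\alpha_1&n&\alpha_1&\omega_1&n-1\\
B_n,C_n&\alpha_1&2n-1&\alpha_1&\omega_1&2n-2\\
D_n&\alpha_1&2n-2&\alpha_{n-1},\alpha_n&(\alpha_{n-1}+\alpha_n)/2&2n-4\\
G_2&\alpha_1&5&\alpha_1&\omega_1&4\\
F_4&\alpha_1&15&\alpha_1,\alpha_3&\alpha_2&13\\
E_6&\alpha_1&16&\alpha_2,\alpha_5&\omega_2-\omega_4+\omega_5&14\\
E_7&\alpha_7&27&\alpha_2,\alpha_5,\alpha_7&(\alpha_2+\alpha_5+\alpha_7)/2&24\\
E_8&\alpha_8&57&\alpha_2,\alpha_3,\alpha_5&\alpha_4&54
\end{array}
\]
In $F_4$ and $E_8$ the orbit $W\omega$ is the set of long roots. In $E_6$ we
have $\mu=s_4s_3s_1\omega_1$. In $E_7$ the orbit consists of the weights of
squared length $3/2$, and
$\mu=\omega_2-\omega_4+\omega_5-\omega_6+\omega_7$ is one of them.

In every row $\gamma\le3$ and $|\bar X|\le240q^d$. Indeed, in the classical
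rows there are at most two Bruhat cells of each dimension, and in the other
rows there are at most $240$ cells.
\end{proof}

\subsection{A bound for every maximal parabolic subgroup}

\begin{theorem}\label{schwarz}
Every compact opposite pair satisfies
\[
ab\le q^{-e_\alpha}(1-a)(1-b),
\]
so that $\delta_\alpha\le(1+q^{e_\alpha/2})^{-2}$. Moreover, for $j\ge0$,
\begin{equation}\label{tail}
(\nu\times\nu)\{(x,y)\in A\times B:v(x,y)\ge j\}
\le2^{|I|+j}\,q^{-(e_\alpha+j\iota)/2}\sqrt{ab}.
\end{equation}
\end{theorem}

\begin{proof}
The function $v$ is bounded on the compact set $A\times B$. Therefore
\[
F(z)=\langle J_z1_A,1_B\rangle=\iint_{A\times B}(z/z_0)^{v(x,y)}\,d\nu\,d\nu
\]
is a polynomial, and $F(z_0)=ab$. By (\ref{cf}), $c$ has no zero in the closed
unit disc, so $F/c$ is holomorphic there. It vanishes at the poles of $c$,
counted with multiplicity. So it is divisible by the Blaschke product
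\[
\Psi(z)=\prod_{i\in I}\frac{q^{-n_i/2}-z^{m_i}}{1-q^{-n_i/2}z^{m_i}},
\]
in which the factors with $n_i=0$ are equal to $1$. Since $m_i\iota>n_i$, the
$i$-th factor at $z_0$ lies in $(0,q^{-n_i/2}]$. Thus
$0<\Psi(z_0)\le q^{-e_\alpha/2}$.

By Proposition \ref{unitary},
$F/c-ab=\langle J_z(1_A-a),1_B-b\rangle/c$, and the function
\[
\phi=\frac{F/c-ab}{\sqrt{a(1-a)b(1-b)}}
\]
has modulus at most $1$ on the unit circle, hence on the disc. Also
$\phi(z_0)=0$. Put $\tau=\sqrt{ab/((1-a)(1-b))}$, so that $\phi+\tau$ is a
constant multiple of $F/c$.

The function $c$ has a pole in the closed disc, and there $\phi=-\tau$. So
$\tau\le1$, which is the claim if $e_\alpha=0$. If $e_\alpha>0$, there is a
pole in the open disc, and $\tau<1$ by the maximum principle. The function
$(\phi+\tau)/(1+\tau\phi)$ is then holomorphic, bounded by $1$ and divisible
by $\Psi$. By the Schwarz lemma its modulus is at most $|\Psi|$. At $z_0$ this
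gives $\tau\le q^{-e_\alpha/2}$, which is the first assertion. The bound on
$\delta_\alpha$ follows from (\ref{elem}).

We also have $|F/c|\le\sqrt{ab}$ on the circle. By the Schwarz lemma again,
$|F|\le\sqrt{ab}\,|c\Psi|$ on the disc. Now
\[
c(z)\Psi(z)=\frac{q^d}{|\bar X|}\,q^{-e_\alpha/2}\prod_{i\in I}
\frac{1-q^{-1-n_i/2}z^{m_i}}{1-q^{-n_i/2}z^{m_i}},
\]
so $F(1/2)\le2^{|I|}q^{-e_\alpha/2}\sqrt{ab}$. But $F(1/2)$ is the integral of
$(q^{\iota/2}/2)^{v}$ over $A\times B$, and $q^{\iota/2}\ge2$. Markov's
inequality gives (\ref{tail}).
\end{proof}

For $SL_n$ this gives the right power of $q$ on every Grassmannian. If
$\alpha=\alpha_r$ with $r\le n/2$, then $e_\alpha=r(n-r-1)$, and Proposition
\ref{construct} with $\Theta=\{\alpha_1,\alpha_3,\dots,\alpha_{2r-1}\}$ gives
the same exponent. It remains to improve the bound in the cases left out of
Lemma \ref{values}.

\subsection{The types $B_n$ and $G_2$}

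For real square integrable functions $f$ on $X$ and $g$ on $Y$, put
\[
\mathcal R(f,g)=\int_Kf(\kappa x_0)\,g(\kappa s_\alpha y_0)\,d\kappa .
\]
The points $x_0$ and $s_\alpha y_0$ are not opposite, so
$\mathcal R(1_A,1_B)=0$ for every opposite pair. Write $f=f_0+f_1+f_2$, where
$f_0$ is the mean of $f$ and $f_0+f_1$ is its average over $K_1$. Do the same
for $g$. Since $\mathcal R$ is $K$-invariant,
$\mathcal R(f,g)=f_0g_0+\mathcal R(f_1,g_1)+\mathcal R(f_2,g_2)$.

Let $\bar{\mathfrak g}$ be the Lie algebra over $\F$, with its Chevalley
basis. Let $\xi_0\in\bar{\mathfrak g}^*$ be the coordinate along the root
vector $E_{-\alpha}$. Let $N_\alpha$ be the number of lines in the
$\bar P$-orbit of $\F\xi_0$, and let $\theta_1$ be the least non-zero
eigenvalue of $\Lambda$.

\begin{lemma}\label{radon}
We have
\[
|\mathcal R(f_1,g_1)|\le q^{1-\theta_1/2}\|f_1\|\|g_1\|,\qquad
|\mathcal R(f_2,g_2)|\le N_\alpha^{-1}\|f_2\|\|g_2\|.
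\]
Moreover $N_\alpha\ge q^{l}$, where $l$ is the number of positive roots
$\beta$ with $\alpha+\beta\in\Phi$.
\end{lemma}

\begin{proof}
View $f_1$ and $g_1$ as functions on $\bar{\mathbb B}$. Then
\[
\mathcal R(f_1,g_1)=\langle f_1,T_{s_\alpha w_0}g_1\rangle
=\langle f_1,T_{s_\alpha}^{-1}T_{w_0}g_1\rangle .
\]
Since $\|T_{s_\alpha}^{-1}\|=q$, the first bound follows from Proposition
\ref{brouwer}.

For the second bound we use Clifford theory. Let $K$ act on $L^2(K)$ by right
translation, and fix a non-trivial additive character $\psi$ of $\F$. For
$j\ge1$ and $0\ne\xi\in\bar{\mathfrak g}^*$, let $H_{j,\xi}$ be the space on
which $K_j$ acts through the character $\psi\circ\xi$ of
$K_j/K_{j+1}\cong\bar{\mathfrak g}$. These spaces are mutually orthogonal, and
their sum is the orthogonal complement of the $K_1$-invariants. The group $K$
permutes them by the coadjoint action.

The function $\kappa\mapsto f_2(\kappa x_0)$ lies in this sum and is fixed by
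$P\cap K$. So its components vanish unless $\xi$ annihilates
$\bar{\mathfrak p}$, and their norms are constant on $\bar P$-orbits. In
particular its components with $\xi\in\F\xi_0$ have total squared norm at most
$\|f_2\|^2/N_\alpha$. The same holds for
$\kappa\mapsto g_2(\kappa s_\alpha y_0)$, with $P'=s_\alpha P^-s_\alpha^{-1}$
in place of $P$. The orbit has the same size, because the Chevalley involution
followed by conjugation by $s_\alpha$ sends $P$ to $P'$ and preserves
$\F\xi_0$. Finally, $\bar{\mathfrak p}+\bar{\mathfrak p}'$ contains every
basis vector other than $E_{-\alpha}$. So only the components with
$\xi\in\F\xi_0$ contribute to $\mathcal R(f_2,g_2)$, and the Cauchy--Schwarz
inequality gives the second bound.

Let $\beta>0$ with $\alpha+\beta\in\Phi$, and let $j\ge1$ be maximal with
$\alpha+j\beta\in\Phi$. In every characteristic, the element of $U_\beta$ with
parameter $t$ sends $E_{-\alpha-j\beta}$ to a vector on which $\xi_0$ has the
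value $\pm t^j$. So $U_\beta$ does not stabilize the line of $\xi_0$. Over the
algebraic closure of $\F$, the stabilizer of this line in $N$ is closed and
normalized by $T$. It is therefore the product of the root groups that it
contains \cite[14.4]{Bo}. Hence the $\bar N$-orbit has at least $q^l$
elements.
\end{proof}

\begin{proposition}\label{bg}
For $\alpha_1$ in $B_n$ and for both simple roots of $G_2$, we have
$\delta_\alpha\le(1+q^{e/2})^{-2}$.
\end{proposition}

\begin{proof}
In these cases $W\omega$ is the vertex set of a cross-polytope or of a regular
hexagon, and it has $e+2$ elements. Any two of them are interchanged by
exactly one reflection. So $\Lambda$ is the Laplacian of a complete graph, and
$\theta_1=e+2$. The number $l$ is $2n-3$ in $B_n$, and it is $3$ or $2$ in
$G_2$. In each case $l\ge e/2$. Both constants in Lemma \ref{radon} are thus
at most $q^{-e/2}$. For $f=1_A$ and $g=1_B$ we obtain
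\[
ab\le q^{-e/2}\bigl(\|f_1\|\|g_1\|+\|f_2\|\|g_2\|\bigr)
\le q^{-e/2}\sqrt{a(1-a)b(1-b)},
\]
and (\ref{elem}) applies.
\end{proof}

\subsection{The type $E_8$}

Here we use an argument over $\F$ modelled on Delsarte's clique bound
\cite{Del}. The pairs whose reductions are not opposite produce error terms,
which (\ref{tail}) controls.

\begin{proposition}\label{e8}
For $\alpha_8$ in $E_8$ we have $\delta_\alpha\le Cq^{-54}$, with $C$ an
absolute constant.
\end{proposition}

\begin{proof}
We write $\ll$ for inequalities up to an absolute constant. Here $\omega$ is
the highest root, $W\omega=\Phi$, $d=57$, $\iota=29$ and $e_\alpha=53$. Put
$n=|\bar X|$, so that $q^{57}\le n\le240q^{57}$. We identify $\bar Y$ with
$\bar X$ by sending $y_0$ to $w_0x_0$. Then $O$ is symmetric and has trace
zero.

The orbits of the Weyl group of $L$ on $\Phi$ are the level sets of
$j=\langle\mu,\omega\rangle\in\{2,1,0,-1,-2\}$. Accordingly $\bar G$ has five
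orbits $\Omega_j$ on $\bar X\times\bar Y$, represented by the pairs
$(x_\mu,y_0)$. The orbit $\Omega_2$ is opposition and $\Omega_{-2}$ is the
diagonal. Let $r_j=|\Omega_j|/n=|\bar P^-x_\mu|$. For $j=1$ this orbit
contains the Bruhat cell of codimension one, so $r_1\ge q^{56}$. For $j=0,-1$
it contains a non-trivial flag variety of $E_7$, so $r_j\ge q^{27}$. The rest
of the proof has three steps.

(1) \emph{Every eigenvalue of $O$ has modulus at least $q^{-30}$.} On
$\mathbb C[\Phi]$ we have $\Lambda=57-M-M'$. Here $M'$ is the antipodal map,
and $M$ sums over the $56$ roots at angle $60^\circ$ to a given root. Every
eigenvalue occurs on a function of $j$ alone. For a root with $j=2,1,0$, the
$56$ neighbours are distributed among the five levels as
\[
(0,56,0,0,0),\qquad(1,27,27,1,0),\qquad(0,12,32,12,0).
\]
So $M$ has eigenvalues $56,8,-4$ on even functions and $28,-2$ on odd
functions. The eigenvalues of $\Lambda$ are therefore $0,30,48,60$, and
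Proposition \ref{brouwer} applies.

(2) \emph{A test operator.} Let $Z=\operatorname{sgn}(O)-\eta$, where the
scalar $\eta\in[-1,1]$ is chosen so that $\tr Z=0$. Then $\|Z\|\le2$ and
$\tr Z^2\le n$. Let $\zeta$ be the kernel of $Z$ with respect to the uniform
probability measure. It takes a constant value $\zeta_j$ on $\Omega_j$, and
$\zeta_{-2}=\tr Z=0$. The kernel of $O$ is a probability density supported on
$\Omega_2$, so step (1) gives
\[
\zeta_2=\tr(ZO)=\tr|O|\ge nq^{-30}\ge q^{27}.
\]
From $\zeta_j^2r_j/n\le\tr Z^2\le n$ we get $|\zeta_1|\ll q^{29}$ and
$|\zeta_0|,|\zeta_{-1}|\ll q^{87/2}$.

(3) \emph{The error terms.} Let $p_j$ be the measure of the set of pairs in
$A\times B$ whose reduction lies in $\Omega_j$. Such a pair has $v\ge1$ if
$j\le1$. We claim that it has $v\ge2$ if $j\le0$. The pair is a $K$-translate
of $(gx_\mu,y_0)$ with $g\in K_1$. Then $v$ is the valuation of the
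coefficient of $E_\omega$ in $\operatorname{Ad}(g)E_\mu$. Modulo $\pi^2$ we
have $\operatorname{Ad}(g)=1+\pi\operatorname{ad}(D)$ for some integral $D$ in
the Lie algebra. For $j\le0$ the weight $\omega-\mu$ is neither zero nor a
root, which proves the claim. Now (\ref{tail}) gives
\[
p_1\ll q^{-41}\sqrt{ab},\qquad p_0+p_{-1}+p_{-2}\ll q^{-111/2}\sqrt{ab}.
\]
Hence $\sum_{j\le1}|\zeta_j|p_j\ll q^{-12}\sqrt{ab}$.

The sum $\sum_j\zeta_jp_j$ is the matrix coefficient of $Z$ between the
$K_1$-averages of $1_A$ and $1_B$, so it is at most $2\sqrt{ab}$. It follows
that $p_2\ll q^{-27}\sqrt{ab}$. Therefore
$ab=\sum_jp_j\ll q^{-27}\sqrt{ab}$.
\end{proof}

\section{Semigroups and Opposite Pairs}\label{s4}

For a cocharacter $\lambda$ of $T$ put $t_\lambda=\lambda(\pi^{-1})$. The
group $G$ is the disjoint union of the sets $Kt_\lambda K$ with $\lambda$
dominant. We have $\operatorname{dist}(o,t_\lambda o)=\|\lambda\|$, and the
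volume of $Kt_\lambda K$ is $q^{2\langle\rho,\lambda\rangle}$ up to factors
bounded independently of $\lambda$ \cite{Ma}. The normalized Haar measure
$m_\lambda$ on $Kt_\lambda K$ is the law of $\kappa t_\lambda\kappa'$, where
$\kappa,\kappa'$ are independent and uniform in $K$.

We say that $\lambda\to\infty$ \textbf{regularly} if
$\langle\alpha_i,\lambda\rangle\to\infty$ for all $i$. In that case
$t_\lambda x\to x_0$ uniformly on compact subsets of $U^-x_0$, and
$t_\lambda^{-1}y\to y_0$ uniformly on compact subsets of $Uy_0$.

The restriction of $\rho$ to a wall of the Weyl chamber has norm less than
$\|\rho\|$. So the $\lambda$ within a fixed distance of the walls account for
a proportion of $G_R$ that tends to zero. Hence the upper and lower densities
of a measurable set $\cS$ lie between $\liminf m_\lambda(\cS)$ and
$\limsup m_\lambda(\cS)$, taken as $\lambda\to\infty$ regularly.

Let $T^+$ be the set of $t\in T$ with $|\beta(t)|>1$ for all $\beta>0$. Its
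elements are regular hyperbolic isometries of the building.

\begin{lemma}\label{regular}
If a measurable semigroup $\cS$ has positive upper density, then
$\operatorname{int}\cS$ contains a conjugate of an element of $T^+$.
\end{lemma}

\begin{proof}
Since $\cS$ has positive measure, $\cS\cS$ has interior points by the
Steinhaus--Weil theorem. So $\operatorname{int}\cS$ is a non-empty two-sided
ideal of $\cS$. By the remarks above there are elements
$g_j=\kappa_jt_{\lambda_j}\kappa_j'$ of $\cS$ with $\lambda_j\to\infty$
regularly. We may assume $\kappa_j\to\kappa$ and $\kappa_j'\to\kappa'$.

Choose $s\in\operatorname{int}\cS$ such that $\kappa's\kappa$ lies in the
dense open set $N^-TN$. For large $j$ write $\kappa_j's\kappa=u_j^-h_ju_j$,
with convergent factors in $N^-$, $T$ and $N$. Then
$t_{\lambda_j}u_j^-t_{\lambda_j}^{-1}\to1$, so
\[
s_j=s\kappa\,(t_{\lambda_j}u_j^-t_{\lambda_j}^{-1})^{-1}\kappa_j^{-1}
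\longrightarrow s .
\]
For large $j$ we have $s_jg_j\in\operatorname{int}\cS$ and
$t=t_{\lambda_j}h_j\in T^+$. A direct computation gives
$(s\kappa)^{-1}s_jg_j(s\kappa)=tu_j$. Since no root takes the value $1$ at
$t$, the element $tu_j$ is conjugate to $t$ under $N$.
\end{proof}

The next statement is a non-Archimedean version of a theorem of \cite{ST}. The
idea of averaging a cone of translations over a subgroup of $W$ is taken from
there, and appears also in \cite{FM}.

\begin{proposition}\label{cell}
Let $\cS\ne G$ be an open semigroup that contains some $t\in T^+$. Then
$\cS\subset P^-P$ for some simple root $\alpha$.
\end{proposition}

\begin{proof}
Every $h\in T$ is uniquely of the form $t_{\ell(h)}h_0$ with
$h_0\in T\cap K$. Put $\Gamma=\ell(\cS\cap T)$, an additive semigroup of
cocharacters. Let $\mathcal C$ be the interior of the convex cone generated by
$\Gamma$, taken in the linear span of $\Gamma$. Let $H$ be the image in $W$ of
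$\cS\cap N_G(T)$. It is a non-empty subsemigroup of a finite group, hence a
subgroup. We proceed in four steps.

(1) \emph{If $\mu\in\mathcal C$ is rational, then $t_{n\mu}\in\cS$ for some
$n\ge1$.} If $\mu\ne0$, it is a positive rational combination of elements of
$\Gamma$, so a positive multiple of it lies in $\Gamma$. If $0\in\mathcal C$,
this applies to $-\ell(t)$, and so $0\in\Gamma$. Now let
$h=t_\lambda h_0\in\cS$. There are $n\ge2$ with $h_0^n$ arbitrarily close to
$1$. Since $\cS$ is open, $t_{n\lambda}=(hh_0^{-n})h^{n-1}\in\cS$ for such an
$n$.

(2) \emph{The cone $\mathcal C$ is $H$-invariant.} Let $g,g'\in\cS$ represent
$w$ and $w^{-1}$, and let $h\in\cS\cap T$. Then $\Gamma$ contains
$\ell(gh^jg')=j\,w\ell(h)+\ell(gg')$ for all $j\ge1$. So $w\ell(h)$ lies in
the closure of $\mathcal C$. This closure is therefore $H$-invariant, and so
is its relative interior $\mathcal C$.

Fix a rational, strictly dominant $\lambda\in\mathcal C$. Such a point exists
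near $\ell(t)$.

(3) \emph{Let $\mu\in\mathcal C$ be rational and let $\beta$ be a root with
$\langle\beta,\mu\rangle=0$. Then for every $u\in U_\beta$ there is $n\ge1$
with $ut_{n\mu}\in\cS$. Consequently $s_\beta\in H$.} Choose a small rational
$\varepsilon$ with $\varepsilon\langle\beta,\lambda\rangle>0$. By (1), there
is $m\ge1$ such that both elements $h_\pm=t_{m(\mu\pm\varepsilon\lambda)}$ lie
in $\cS$. The elements $u_j=h_+^{-j}uh_+^j$ tend to $1$. For large $j$ we
therefore have
\[
u\,t_{2jm\mu}=h_+^{j-1}(h_+u_j)h_-^j\in\cS .
\]
The same holds for $-\beta$. The elements $t_{n\mu}$ commute with
$U_{\pm\beta}$, and $s_\beta$ is represented in $U_\beta U_{-\beta}U_\beta$.
Hence $s_\beta\in H$.

(4) Put $\mu=\sum_{w\in H}w\lambda$. By (2) it lies in $\mathcal C$, and it is
fixed by $H$. If $\mu=0$, then $\cS$ contains every root group by (3). These
generate $G$, contrary to $\cS\ne G$. So $\mu\ne0$.

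Suppose that $\langle\beta,\mu\rangle<0$ for a positive root $\beta$. Then
$\beta$ vanishes at a rational point of the segment from $\mu$ to $\lambda$.
By (3) we get $s_\beta\in H$, although $s_\beta$ does not fix $\mu$. This
contradiction shows that $\mu$ is dominant. Choose a simple root $\alpha$ with
$\langle\alpha,\mu\rangle>0$. The stabilizer of $\mu$, and hence $H$, lies in
the Weyl group of the corresponding $L$.

Finally let $s\in\cS$, and write $s=u^-gu$ with $u^-\in N^-$, $g\in N_G(T)$
and $u\in N$. Both $t^ju^-t^{-j}$ and $t^{-j}ut^j$ tend to $1$. So for large
$j$,
\[
t^{j+1}gt^{j+1}=\bigl[t(t^ju^-t^{-j})^{-1}\bigr]\;t^jst^j\;
\bigl[(t^{-j}ut^j)^{-1}t\bigr]\in\cS .
\]
Thus $g$ represents an element of $H$. It follows that $g\in L$ and
$s\in P^-P$.
\end{proof}

\begin{theorem}\label{reduction}
We have $\delta(G)=\max_\alpha\delta_\alpha$. Moreover, for every compact
opposite pair $(A,B)$, the semigroup $\cS_A=\{g\in G:gA\subset A\}$ is open,
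is not controllable, and has lower density at least $ab$.
\end{theorem}

\begin{proof}
The set $A$ is invariant under some $K_j$, so $\cS_A$ is open. The preimage of
$A$ in $\mathbb B$ is a proper, non-empty, closed invariant set, so $\cS_A$ is
not controllable. In particular $\cS_A\ne G$.

The union of the sets $\kappa'A$, over all $\kappa'\in K$ with
$\kappa'^{-1}y_0\in B$, is a compact subset of $U^-x_0$. As $\lambda\to\infty$
regularly, $t_\lambda$ eventually maps this union into $K_jx_0$. If moreover
$\kappa x_0\in A$, then
$\kappa t_\lambda\kappa'A\subset K_j\kappa x_0\subset A$. Hence eventually
$m_\lambda(\cS_A)\ge ab$. This proves the second assertion, and with it the
inequality $\delta(G)\ge\delta_\alpha$.

Conversely, let $\cS\ne G$ be a measurable semigroup of positive upper
density. By Lemma \ref{regular} and Proposition \ref{cell}, there are $g$ and
$\alpha$ with $g^{-1}(\operatorname{int}\cS)g\subset P^-P$. Put
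\[
A=(\operatorname{int}\cS)\,gx_0,\qquad B=(\operatorname{int}\cS)^{-1}gy_0 .
\]
These sets are open. They form an opposite pair, because
$g^{-1}s's\,g\in P^-P$ for $s,s'\in\operatorname{int}\cS$. Also
$\cS A\subset A$ and $\cS^{-1}B\subset B$.

For $\kappa\in K$ let $f_\lambda(\kappa)=\nu\{x:\kappa t_\lambda x\in A\}$.
Then
\[
\int_K|f_\lambda(\kappa)-1_A(\kappa x_0)|\,d\kappa
\le\int_X\int_K|1_A(\kappa t_\lambda x)-1_A(\kappa x_0)|\,d\kappa\,d\nu(x).
\]
Let $\lambda\to\infty$ regularly. For almost every $x$ we have
$t_\lambda x\to x_0$, and the inner integral tends to zero by continuity of
translation in $L^1(K)$. So the right-hand side tends to zero.

If $\kappa t_\lambda\kappa'\in\cS$, then
$f_\lambda(\kappa)\ge\nu(\kappa'A)=a>0$. Outside a set of $\kappa$ of measure
$o(1)$, this forces $\kappa x_0\in A$. The same argument for $\cS^{-1}$ acting
on $Y$ forces $\kappa'^{-1}y_0\in B$, outside a set of $\kappa'$ of measure
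$o(1)$. Hence $m_\lambda(\cS)\le ab+o(1)$, and the upper density of $\cS$ is
at most $\delta_\alpha$.
\end{proof}

In particular, $\delta(G)$ is also the supremum of the upper densities of the
open semigroups that are not controllable.

\medskip

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 follows from Theorem \ref{reduction} and the pairs constructed for
Corollary \ref{lower}. For part 2, by Theorem \ref{reduction} it suffices to
bound each $\delta_\alpha$. Theorem \ref{schwarz} does this whenever
$e_\alpha\ge e$. By Lemma \ref{values}, the remaining cases are those of
Propositions \ref{bg} and \ref{e8}.
\end{proof}

\subsection{The group $SL_3$ and maximal arcs}

A \textbf{maximal arc} of degree $t$ in $\mathbb P^2(\F)$ is a non-empty set
that meets every line in $0$ or $t$ points. Counting along the lines through
one of its points shows that it has $(q+1)t-q$ points. Counting incidences
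then shows that it misses $q(q+1-t)/t$ lines. For even $q$, such arcs exist
for every $t$ dividing $q$ (Denniston \cite{Den}). For odd $q$ there are none
with $1<t<q$ (Ball, Blokhuis and Mazzocca \cite{BBM}).

\medskip

\begin{proof}[Proof of Theorem \ref{exact}]
1. By duality the two numbers $\delta_\alpha$ are equal. So let $X$ be the
projective plane and $Y$ its set of lines. Two distinct points of $\bar X$ lie
on exactly one line. It follows that averaging over lines multiplies the norm
of every function of mean zero on $\bar X$ by $\sigma=\sqrt q/(q+1)$. The
annihilator of $\bar{\mathfrak p}$ is a plane, on whose lines $\bar P$ is
transitive, so $N_\alpha=q+1$. For $f=1_A$ and $g=1_B$, Lemma \ref{radon} now
gives
\begin{equation}\label{chain}
\begin{aligned}
ab&\le\sigma\|f_1\|\|g_1\|+(q+1)^{-1}\|f_2\|\|g_2\|\\
&\le\sigma\sqrt{a(1-a)b(1-b)}\le\sigma\sqrt{ab}\,(1-\sqrt{ab}).
\end{aligned}
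\end{equation}
Thus $\sqrt{ab}\le a_0:=\sigma/(1+\sigma)=\sqrt q/(q+\sqrt q+1)$. By Theorem
\ref{reduction}, this is the stated bound.

If $q$ is a power of $4$, take a maximal arc of degree $\sqrt q$ and the lines
that miss it. Both sets have $(q+1)\sqrt q-q=a_0(q^2+q+1)$ elements. Their
lifts form a compact opposite pair, and $\cS_A$ has density $a_0^2$.

Conversely, suppose that $ab\to a_0^2$ along a sequence of compact opposite
pairs. The functions $f_1,g_1$ lie in bounded sets of finite-dimensional
spaces. So we may assume that $a$, $b$, $f_1$, $g_1$, $\|f_2\|$ and $\|g_2\|$
converge, and we keep the same notation for the limits. In the limit, equality
holds throughout (\ref{chain}).

The last equality gives $a=b=a_0$. Since $(q+1)^{-1}<\sigma$, the middle one
gives $\|f_2\|\|g_2\|=0$. It also shows that the non-zero vectors
$(\|f_1\|,\|f_2\|)$ and $(\|g_1\|,\|g_2\|)$ are proportional. Hence
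$\|f_2\|=\|g_2\|=0$. The function $a+f_1$ on $\bar X$ takes values in $[0,1]$,
and its mean and mean square are both $a$. So it is the indicator function of
a set $\bar A$. In the same way $b+g_1$ is the indicator function of a set
$\bar B$. Passing to the limit in $\mathcal R(f,g)=0$ shows that no line of
$\bar B$ meets $\bar A$.

We finish as in the finite case \cite{SAM}. The first equality in
(\ref{chain}) says that the average of $f_1$ over lines is proportional to
$g_1$. So all lines outside $\bar B$ meet $\bar A$ in the same number $t$ of
points, and $\bar A$ is a maximal arc. Its size is $(q+1)\sqrt q-q$, so
$t=\sqrt q$. Thus $q$ is a square, and it is even by \cite{BBM}.

2. In both groups $e=n-2$, so the upper bound follows from Theorem \ref{main}.
In both groups, for a suitable $\alpha$, the spaces $X$ and $Y$ are the points
and the hyperplanes of $\mathbb P^{n-1}$, and opposite means non-incident. Let
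$t$ be whichever of $\sqrt q$ and $\sqrt{2q}$ is an integer, and take a
maximal arc of degree $t$. Let $\bar A$ consist of the points whose first
three coordinates define a point of the arc. Let $\bar B$ consist of the
linear forms in these coordinates which define lines missing the arc. This is
an opposite pair, and
\[
|\bar A||\bar B|\ge q^n(1-1/t)(1-t/q)\ge q^n(1-3q^{-1/2}).
\]
Since $|\bar X|\le q^{n-1}/(1-1/q)$, we get $ab\ge(1-5q^{-1/2})q^{2-n}$.
Theorem \ref{reduction} completes the proof.
\end{proof}

\end{document}
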